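# A Short Proof of the Tight Bound on Johnson's Algorithm

Claude

*Autonomous unpublished manuscript*

Chen, Friesen, and Zheng proved that, on every weighted Maximum Satisfiability instance with nonempty clauses, Johnson's Algorithm satisfies weight at least $(W+\mathrm{OPT})/3$, where $W$ is the total weight and $\mathrm{OPT}$ is the optimum. We derive this theorem by adding two inequalities. One is Johnson's original bound. The other says that the algorithm satisfies weight at least $\sum_{C\in Y}2^{1-|C|}w(C)$ for every simultaneously satisfiable set $Y$ of clauses, and it follows from a single union bound.

## 1. INTRODUCTION

In the Maximum Satisfiability problem (MAX-SAT), we are given weighted clauses and seek a truth assignment that satisfies the largest possible weight. Johnson [6] gave a greedy algorithm for it in 1974 and showed that its performance ratio is at least $1/2$. Yannakakis [9] interpreted the algorithm as a derandomization of the uniform random assignment, and noted that its ratio is at most $2/3$.

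Chen, Friesen, and Zheng [1] closed the gap. For nonempty clauses of total weight $W$, they proved that the weight $J$ satisfied by the algorithm obeys $3J\ge W+\mathrm{OPT}$. Their proof flips variables to make the optimal assignment all-true, and introduces an augmented algorithm to handle ties. It then carries an invariant through the run, relating the satisfied clauses, the falsified clauses, and the clauses whose remaining literals are all negative.

Engebretsen [3] gave the simplified analysis that later papers cite [7, 8]. As we recall it, that analysis streamlines the induction but retains an invariant of this kind; we have not been able to recheck its text. Costello, Shapira, and Tetali [2] later showed that a random order of the variables raises the expected ratio above $2/3$.

This paper proves the full theorem without such an invariant. The proof is simpler in three respects:

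- The comparison with the optimum needs no induction. It is a union bound over a fixed set of clauses, and the only quantity followed through the run is the one in Johnson's original argument.
- There is no case distinction on whether the algorithm agrees with the optimal assignment at a given variable.
- No variables are flipped, no auxiliary algorithm is used, and ties play no role.

The idea is to bound the optimal clauses in the algorithm's own initial measure $2^{-|C|}w(C)$. This gives an estimate that is good for short clauses. Johnson's estimate is good for long clauses, and the theorem is a weighted average of the two.

The ingredients have precedents. Goemans and Williamson [5] average complementary bounds in this way for two different algorithms. Comparing each greedy choice with the optimum's choice at the same step is the classical method of Fisher, Nemhauser, and Wolsey [4]. The closest precedent is the Appendix of [1], which proves the unit-clause case of our lemma and combines it with Johnson's bound to obtain $J\ge 3W/5$ when no two unit clauses contradict each other. Our contribution is the lemma for clauses of all lengths, and the observation that it yields the main theorem.

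Section 2 recalls the algorithm and proves Johnson's bound. Section 3 proves the lemma, and Section 4 deduces the theorem. The Appendix recovers the $3/5$ bound.

## 2. PRELIMINARY

A *literal* is one of the variables $x_1,\dots,x_n$ or its negation. A *clause* is a nonempty set of literals, and an assignment *satisfies* it by making at least one of them true. An instance $\phi$ is a finite family of clauses $C$ with positive weights $w(C)$. Functions on clauses are extended to families of clauses by summation. We write $W=w(\phi)$, and $\mathrm{OPT}$ for the largest weight satisfied by any assignment. The *performance ratio* of an algorithm is the infimum, over all nonempty instances, of the weight it satisfies divided by $\mathrm{OPT}$.

Johnson's Algorithm is shown in Fig. 1. We write $J$ for the weight satisfied by its output.

> 1. Put every clause $C$ in LEFT, with measure $2^{-|C|}w(C)$.
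> 2. For $t=1,\dots,n$:
>    - Choose the literal $\ell_t\in\{x_t,\bar x_t\}$ whose clauses in LEFT have the larger total measure, taking $x_t$ in a tie.
>    - Make $\ell_t$ true, and delete from LEFT the clauses containing it.
>    - Double the measure of each clause in LEFT containing $\bar\ell_t$.

FIG. 1. Johnson's Algorithm.

Let $L_t$ be the set LEFT at the start of iteration $t$, and let $L_{n+1}$ be its final value. Define

$$M_t(C)=2^{-r}w(C),\qquad\text{where $r$ is the number of literals of $C$ on } x_t,\dots,x_n.$$

For $C\in L_t$, this is the measure of $C$ at the start of iteration $t$. It is never less than the initial measure $M(C)=2^{-|C|}w(C)$.

Let $L_t(\ell)$ consist of the clauses in $L_t$ that contain $\ell$, and let $A_t=L_t(\ell_t)$ be the set deleted in iteration $t$. Then $J=\sum_t w(A_t)$, and the greedy rule says that

$$M_t(L_t(\ell))\le M_t(A_t)\qquad\text{for both }\ell\in\{x_t,\bar x_t\}. \tag{1}$$

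Johnson's bound [6] follows at once. Iteration $t$ removes measure $M_t(A_t)$ from LEFT and adds at most $M_t(L_t(\bar\ell_t))$, so by (1) the total measure of LEFT never increases. It starts at $M(\phi)$ and ends at $w(L_{n+1})=W-J$. Hence

$$J\ge W-M(\phi). \tag{2}$$

For an upper bound on the ratio, take the clauses $(x_1\vee x_2)$, $(x_1\vee x_3)$, $(\bar x_1)$, each of weight 1 (see [1, 9]). The algorithm meets a tie at $x_1$, makes $x_1$ true, and obtains $J=2$. Making $x_1$ false and $x_2,x_3$ true shows that $\mathrm{OPT}=3$.

## 3. THE MAIN LEMMA

A clause can be missing from LEFT when one of its variables is considered only if it was deleted earlier, with that variable still unassigned. Such a deletion earns at least four times the measure of the clause, whereas a deletion at the last literal earns twice the measure. The surplus pays for the missing clause.

**LEMMA 3.1.** *If some assignment satisfies every clause of $Y\subseteq\phi$, then $J\ge 2M(Y)$.*

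*Proof.* Let $y_t\in\{x_t,\bar x_t\}$ be the literal made true by that assignment. Let $E_t$ consist of the clauses in $A_t$ that also have a literal on a variable after $x_t$.

Each $C\in Y$ contains some $y_t$. Either $C$ belongs to $L_t(y_t)$, or it was deleted in an iteration $s<t$ and so belongs to $E_s$. Thus the sets $L_t(y_t)$ and $E_t$, for $1\le t\le n$, cover $Y$. Using $M\le M_t$ and then (1), we get

$$M(Y)\;\le\;\sum_{t=1}^n\bigl(M_t(L_t(y_t))+M_t(E_t)\bigr)\;\le\;\sum_{t=1}^n\bigl(M_t(A_t)+M_t(E_t)\bigr)\;\le\;\sum_{t=1}^n\frac{w(A_t)}2\;=\;\frac J2 .$$

The last inequality holds clause by clause. A clause of $A_t\setminus E_t$ is counted once, with measure at most half its weight. A clause of $E_t$ is counted twice, with measure at most a quarter of its weight. ∎

## 4. TIGHT BOUND FOR JOHNSON'S ALGORITHM

**THEOREM 4.1** (Chen, Friesen, and Zheng [1]). *On every MAX-SAT instance with nonempty clauses and positive weights, Johnson's Algorithm satisfies weight*

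$$J\ge \tfrac13\,(W+\mathrm{OPT}).$$

*Proof.* Let $Y$ be the set of clauses satisfied by an optimal assignment. Add Lemma 3.1 to twice (2), and use $2M(C)\le w(C)$:

$$3J\;\ge\;2W-2M(\phi\setminus Y)\;\ge\;2W-w(\phi\setminus Y)\;=\;W+\mathrm{OPT}.\qquad ∎$$

**COROLLARY 4.2.** *Johnson's Algorithm has performance ratio exactly $2/3$.*

*Proof.* Since $W\ge\mathrm{OPT}$, the theorem gives $J\ge\frac23\mathrm{OPT}$. The example in Section 2 attains equality. ∎

Two remarks conclude the analysis.

First, (1) is the only property of the choices $\ell_t$ that the proof of the theorem uses. The theorem therefore holds for every way of breaking ties. It also holds for every order of the variables, even one chosen adaptively, since we may number the variables in the order in which they are processed.

Second, the inequality $3J\ge 2W-2M(\phi\setminus Y)$ is inequality (11) of [1] in our notation, and it is the end product of the induction there. The simplification comes from splitting it into two inequalities that hold separately. Once Johnson's bound is taken out, what remains is Lemma 3.1, for which a union bound suffices.

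## APPENDIX

The same two inequalities give the other lower bound of [1].

**THEOREM 5.1** (Chen, Friesen, and Zheng [1]). *If an instance as in Theorem 4.1 contains no pair of unit clauses $(x_t)$ and $(\bar x_t)$, then $J\ge 3W/5$.*

*Proof.* Let $u$ be the total weight of the unit clauses. These clauses can be satisfied simultaneously, so Lemma 3.1 gives $J\ge u$. Also $M(\phi)\le u/2+(W-u)/4$, so (2) gives $4J\ge 3W-u$. Adding the two bounds yields $5J\ge 3W$. ∎
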